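# A Spectral Characterization of the Worst-Case Privacy Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy funnel (PF) asks how little a release $Y$ of public data $X$ can reveal about a private variable $S$ while $H(X|Y)$ stays below a level $h$. We study it for an arbitrary finite channel from $X$ to $S$, an unrestricted output alphabet, and the least favorable distribution of $X$. We determine the optimal leakage, up to a shift of $O(\varepsilon)$ nats in $h$ and a factor $O_\varepsilon(\log\log|\mathcal X|)$, from the smallest eigenvalues of the E-step matrices of the channel. The converse rests on a restricted invertibility theorem for relative entropy. If $X$ is uniform and its E-step matrix has smallest eigenvalue $\sigma$, then after at most an $\varepsilon$ fraction of the letters is discarded, every mechanism satisfies $I(S;Y)\ge c_\varepsilon\sigma I(X;Y)$. The upper bound is met, for every distribution of $X$ and in polynomially many rounds, by adding an eigenvector splitting step to the Alternating Expectation Minimization algorithm. As an application, we obtain the exact exponent of the worst-case leakage for the binary erasure channel.

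## I. Introduction

A data holder who publishes a record also discloses something about the sensitive attributes correlated with it. Let $X$ be the record, $S$ the sensitive variable and $Y$ the release, so that

$$S\longleftrightarrow X\longrightarrow Y .$$

The privacy funnel (PF) of Makhdoumi et al. [1] is the problem

$$\min_{P_{Y|X}} I(S;Y),\qquad\text{s.t. } I(X;Y)\ge R. \tag{1}$$

This problem is non-convex. It has been treated by greedy merging [1], [2], Douglas–Rachford splitting [3] and difference-of-convex programming [4]. Chen et al. [5] relaxed its objective through the posterior $P_{X|S,Y}$, as in the E-step of the EM algorithm. Their Alternating Expectation Minimization (AEM) algorithm has closed-form updates, and in their experiments its leakage is almost zero over a wide range of $R$. The guarantees of these methods are local, and do not say how small the leakage is or could be.

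There are obstacles to saying more. Computing (1) is NP-hard [6]. It is even NP-complete to decide whether the leakage can be zero at $R=H(X|S)$ [7]. Unless P = NP, no approximation ratio is therefore possible for a prescribed source and an exact threshold.

Linear algebra does settle some questions about small leakage. Calmon et al. [8] showed that $\inf I(S;Y)/I(X;Y)$ is at most the smallest principal inertia component of the source, and that the two vanish together. Zero leakage is achievable whenever $H(X)-R$ is at least the logarithm of the rank of $P_{S|X}$ [9]. These results do not give the order of magnitude of a small positive leakage. For the opposite extremum, $\sup I(S;Y)/I(X;Y)$, Ahlswede and Gács [10] proved that the entropic and spectral answers coincide once both are maximized over the prior of $X$.

We prove a counterpart of that principle for the PF. Let $F(h)$ be the optimal leakage subject to $H(X|Y)\le h$, maximized over the prior. This is the leakage that can be promised whatever is already known about $X$. Let $b(t)$ be the largest value of the smallest eigenvalue of an E-step matrix on at least $e^t$ letters. For every finite channel and $h\ge\varepsilon$, we show that

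$$c_\varepsilon\,\sup_{t\ge h}\,(t-h)\,b(t+\varepsilon)\ \le\ F(h)\ \le\ \frac{128}{\varepsilon^2}\int_h^\infty b(t-\varepsilon)\,dt .$$

The constants do not depend on the alphabets and there is no additive error, so the bounds remain informative at exponentially small leakage. The upper bound is attained by AEM with a splitting step. We know of no earlier two-sided estimate of this kind for general channels.

The lower bound is the main difficulty. Eigenvalues control $\chi^2$-divergence, which can be far larger than relative entropy at sharply peaked posteriors. We resolve this with an entropic analogue of the restricted invertibility theorem of Bourgain and Tzafriri [11]. Its proof borrows the use of the Sauer–Shelah lemma from Elton [12] and the use of the Borsuk–Ulam theorem from the theory of widths [13]. Comparing an algorithm with the worst sub-instance is an idea from hereditary discrepancy [14], [15]. The splitting step is a finite version of the perturbation in [8].

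Our converse concerns a least favorable prior, not each given prior. The constant $c_\varepsilon$ is very small, and we do not claim that $b$ can be computed efficiently. The algorithm does not need to know $b$.

## II. Problem Formulation

All alphabets are finite, $M=|\mathcal X|\ge2$, and logarithms are natural. Write $W(s|x)=P_{S|X}(s|x)$ and $Wv(s)=\sum_xW(s|x)v(x)$. For $A\subseteq\mathcal X$, let $1_A$ be its indicator and $\pi_A$ the uniform distribution on it. Terms of the form $0/0$ are omitted from sums.

A *mechanism* for a prior $p$ is a finite family of output probabilities $r_y>0$ and posteriors $w_y$ with $\sum_yr_yw_y=p$. Then

$$I(X;Y)=\sum_yr_yD(w_y\|p),\qquad I(S;Y)=\sum_yr_yD(Ww_y\|Wp),$$

and the equivocation is $H(X|Y)=\sum_yr_yH(w_y)$. Define

$$F_p(h)=\min\{I(S;Y):H(X|Y)\le h\},\qquad F(h)=\sup_pF_p(h).$$

Thus $F_p(h)$ is the value of (1) at $R=H(p)-h$.

An *AEM iteration* [5] at level $g$ freezes the current $r$, $w$ and $q=P_{X|S,Y}$. Over joint laws $u(x,y)$ with $X$-marginal $p$, it minimizes

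$$H(S)+\sum_{s,x,y}W(s|x)u(x,y)\log\frac{W(s|x)u(x,y)}{r_y\,q(x|s,y)}\qquad\text{s.t.}\quad-\sum_{x,y}u(x,y)\log w_y(x)\le g .$$

The objective and the constraint function are upper bounds on $I(S;Y)$ and $H(X|Y)$, and both are exact at the current point. An iteration at the current level $g=H(X|Y)$ therefore increases neither quantity, and it creates no outputs. We use nothing else about AEM.

We will need the functions

$$\psi(t)=(1+t)\log(1+t)-t=t^2\!\int_0^1\!\frac{1-z}{1+zt}\,dz,\qquad \varphi(t)=\frac{\psi(t)+\psi(-t)}2 . \tag{2}$$

We have $D(P\|Q)=\sum Q\,\psi(P/Q-1)$, and $t^2/2\le\varphi(t)\le t^2$ on $[-1,1]$. The Jensen–Shannon divergence $\mathrm{JS}(P,Q)=\sum\frac{P+Q}2\varphi\big(\frac{P-Q}{P+Q}\big)$ consequently satisfies

$$\tfrac14\Delta(P,Q)\le \mathrm{JS}(P,Q)\le1,\qquad \Delta(P,Q):=\sum\frac{(P-Q)^2}{P+Q}. \tag{3}$$

## III. The Spectral Profile and Its Equivalence with the Worst-Case Funnel

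### A. The E-Step Matrix

Suppose that an output has posterior $\pi_A$. The E-step then returns $q(x|s)=W(s|x)/W1_A(s)$. Drawing $S$ from $x$ and redrawing a letter from $q$ gives the transition matrix

$$G_A(x,x')=\sum_sW(s|x)\,q(x'|s),\qquad v^{\mathsf T}G_Av=\sum_s\frac{Wv(s)^2}{W1_A(s)}\quad(v\in\mathbb R^A). \tag{4}$$

It is symmetric, stochastic and positive semidefinite. Let $\sigma(A)$ be its smallest eigenvalue. For $|A|\ge2$, this is the smallest principal inertia component under $\pi_A$, and it has an eigenvector whose entries sum to zero. The *spectral profile* of $W$ is

$$b(t)=\max\{\sigma(A):|A|\ge e^t\},$$

with $b(t)=0$ for $t>\log M$. It is non-increasing, and it is positive exactly when $e^t\le\operatorname{rank}W$.

### B. Restricted Invertibility for Relative Entropy

Call a distribution $\mu$ *$\lambda$-rigid* if

$$D(W\nu\|W\mu)\ge\lambda D(\nu\|\mu)\qquad\text{for every distribution }\nu\ll\mu .$$

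Under such a prior, every mechanism has $I(S;Y)\ge\lambda I(X;Y)$.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon>0$, of order $\varepsilon^{20}$, with the following property. For every finite channel $W$ and every nonempty $A\subseteq\mathcal X$, there is $B\subseteq A$ with $|B|\ge e^{-\varepsilon}|A|$ such that $\pi_B$ is $c_\varepsilon\sigma(A)$-rigid.*

Conversely, a $\lambda$-rigid $\pi_B$ with $|B|\ge2$ has $\lambda\le\sigma(B)$ by [8]. The proof of Theorem 1 needs three lemmas. The first uses the PF itself to produce rigid distributions.

**Lemma 1.** *For every prior $p$ and $\lambda>0$, there is a $\lambda$-rigid $w\ll p$ with $\Delta(Ww,Wp)\le4\lambda$.*

*Proof.* Take a mechanism minimizing $I(S;Y)-\lambda I(X;Y)$. One exists, because the lower convex envelope of a continuous function on the simplex is attained by a finite mixture [16].

Fix an output $y$ and $\nu\ll w_y$. For small $t>0$, split $y$ into the posteriors $\nu$ and $(w_y-t\nu)/(1-t)$, in proportions $t$ and $1-t$. The objective changes by

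$$r_yt\big[D(W\nu\|Ww_y)-\lambda D(\nu\|w_y)\big]+O(t^2).$$

Hence every $w_y$ is $\lambda$-rigid.

Next consider the mechanism with probabilities $r_yr_{y'}$ and posteriors $(w_y+w_{y'})/2$. Its utility is smaller by $\sum r_yr_{y'}\mathrm{JS}(w_y,w_{y'})\le1$, and its leakage is smaller by $\sum r_yr_{y'}\mathrm{JS}(Ww_y,Ww_{y'})$. By optimality, the latter sum is at most $\lambda$. By (3) and the convexity of $\Delta$ in its second argument, $\sum_yr_y\Delta(Ww_y,Wp)\le4\lambda$. Some $w_y$ therefore has the required property. ∎

Call a set $B$ *$L$-flat* for $\mu$ if $0<\max_B\mu\le L\min_B\mu$.

**Lemma 2.** *If $\mu$ is $\lambda$-rigid and $B$ is $L$-flat for $\mu$, then $\pi_B$ is $\lambda/(2L)$-rigid.*

*Proof.* Let $a=\min_B\mu$ and $m=|B|$. Given a distribution $\nu$ on $B$, put $\delta=m\nu-1_B$ and $\mu'=\mu+a\delta$. The distributions $\mu'$ and $\mu$ are obtained by adding the same nonnegative vector $\mu-a1_B$ to $am\nu$ and to $am\pi_B$. The log-sum inequality gives

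$$D(W\mu'\|W\mu)\le am\,D(W\nu\|W\pi_B).$$

The integral in (2) decreases in $t$ and lies in $[\frac12,1]$ for $-1\le t\le0$. Thus $\psi(\kappa t)\ge\kappa^2\psi(t)/2$ for $t\ge-1$ and $0\le\kappa\le1$. Taking $\kappa=a/\mu(x)\ge1/L$ yields

$$D(\mu'\|\mu)=\sum_{x\in B}\mu(x)\,\psi\Big(\frac{a\delta(x)}{\mu(x)}\Big)\ge\frac a{2L}\sum_{x\in B}\psi(\delta(x))=\frac{am}{2L}D(\nu\|\pi_B).$$

Now apply the rigidity of $\mu$ to $\mu'$. ∎

The third lemma will cancel the peaks of the posteriors.

**Lemma 3.** *Let $\mathcal K\subseteq\mathbb R^A$ be convex with $\mathcal K=-\mathcal K$, and let $\Gamma,J\subseteq A$ satisfy $|\Gamma|>|J|$. Suppose that for each $\theta\in\{\pm1\}^\Gamma$ there is $v_\theta\in\mathcal K$ with $\theta_xv_\theta(x)\ge\kappa$ for all $x\in\Gamma$. Then some $v\in\mathcal K$ vanishes on $J$ and has $|v(x)|\ge\kappa$ for at least $|\Gamma|-|J|$ letters.*

*Proof.* Replacing $v_\theta$ by $(v_\theta-v_{-\theta})/2$, we may assume that $v_{-\theta}=-v_\theta$. For $z\in[-1,1]^\Gamma$, put

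$$V(z)=\sum_\theta v_\theta\prod_{x\in\Gamma}\frac{1+\theta_xz_x}2\ \in\mathcal K .$$

This map is continuous and odd, and $|V(z)(x)|\ge\kappa$ whenever $|z_x|=1$.

Let $d=|J|$, and identify $\Gamma$ with a set of distinct real numbers. The polynomials of degree at most $d$ form a $(d+1)$-dimensional subspace of $\mathbb R^\Gamma$, in which each nonzero vector has at most $d$ zero entries. By compactness, there is $c>0$ such that each unit vector of this subspace has at most $d$ entries of modulus below $c$. Dividing by $c$ and clipping to $[-1,1]$ gives an odd continuous map $\zeta$ from the sphere $\mathbb S^d$ to the cube. All but at most $d$ entries of each of its values are $\pm1$.

By the Borsuk–Ulam theorem, every odd continuous map $\mathbb S^d\to\mathbb R^d$ has a zero. Apply this to the $J$-coordinates of $V\circ\zeta$. ∎

*Proof of Theorem 1.* Let $k=|A|$ and $\sigma=\sigma(A)$, where we may assume $\sigma>0$. Set

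$$\rho=\frac\varepsilon8,\qquad \alpha=\frac{\rho^4}{36},\qquad T=\Big\lceil\frac4\alpha\Big\rceil,\qquad c_\varepsilon=\frac{\alpha}{1200\,T^4},\qquad\lambda=4Tc_\varepsilon\sigma .$$

The binary entropy satisfies $H_{\rm b}(\alpha)\le2\sqrt\alpha=\rho^2/3$. Hence

$$\sum_{i\le\alpha k}\binom ki\le e^{k\rho^2/3}. \tag{5}$$

*1) Small sets.* Suppose that $e^{k\rho^2/3}\le2T$, so that $k\le6T^2$. By (2), $D(P\|Q)\ge\frac12\sum(P-Q)^2/\max(P,Q)$. For a distribution $\nu$ on $A$, both $W\nu$ and $W\pi_A$ are at most $W1_A$. Thus (4) gives

$$D(W\nu\|W\pi_A)\ge\frac\sigma2\|\nu-\pi_A\|_2^2=\frac\sigma{2k}\chi^2(\nu\|\pi_A)\ge\frac\sigma{2k}D(\nu\|\pi_A),$$

and $B=A$ works. From now on, assume that $e^{k\rho^2/3}>2T$ and that no suitable $B$ exists.

*2) Random priors.* Form $U\subseteq A$ by deleting each letter independently with probability $\rho$. Call $U$ *good* if $|U|\ge(1-2\rho)k$. By Markov's inequality, this has probability at least $1/2$. For each good $U$, fix a distribution $w$ given by Lemma 1 for the prior $\pi_U$, and put

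$$f=|U|\,w,\qquad\delta_U=1_U-f .$$

Since $\sum f\le k$, at most $k/T$ letters have $f>T$.

The set $\{\frac12\le f\le T\}$, if nonempty, is $2T$-flat for $w$. By Lemma 2, its uniform distribution is $c_\varepsilon\sigma$-rigid. By our assumption, it therefore has fewer than $e^{-\varepsilon}k\le(1-4\rho)k$ letters. So at least $2\rho k-k/T\ge\rho k$ letters of $U$ have $f<\frac12$, that is, $\delta_U>\frac12$. Outside $U$ we have $\delta_U=0$.

*3) A gap in the values.* One of the intervals $\big(\frac j{2T},\frac{j+1}{2T}\big]$, $0\le j<T$, contains $\delta_U(x)$ for at most $k/T$ letters $x$. Fix such a $j$. Let $J$ consist of these letters and those with $f>T$, and let

$$Z_U=\Big\{x:\delta_U(x)>\frac{j+1}{2T}\Big\}.$$

Then $|J|\le\alpha k/2$, $Z_U\subseteq U\setminus J$ and $|Z_U|\ge\rho k$. Outside $J$ we have $|\delta_U|\le T$, and outside $J\cup Z_U$ we have $\delta_U\le j/(2T)$.

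*4) Shattering.* By (5), there are at most $Te^{k\rho^2/3}$ possible pairs $(j,J)$. Hence some family $\mathcal U$ of good sets shares one pair and has probability at least $e^{-k\rho^2/3}/(2T)$.

A fixed set of at least $\rho k$ letters lies in $U$ with probability at most $(1-\rho)^{\rho k}\le e^{-k\rho^2}$. The number of distinct sets $Z_U$ with $U\in\mathcal U$ is thus at least

$$e^{2k\rho^2/3}/(2T)>e^{k\rho^2/3}.$$

The Sauer–Shelah lemma [17] states that more than $\sum_{i\le d}\binom ki$ subsets of a $k$-element set shatter some set of size $d+1$. By (5), there is therefore a set $\Gamma$ with $|\Gamma|>\alpha k$, each of whose subsets has the form $Z_U\cap\Gamma$ with $U\in\mathcal U$. In particular, $\Gamma\cap J=\emptyset$.

*5) Removing the peaks.* Define

$$\Psi(v)=\sum_s\frac{Wv(s)^2}{|Wv(s)|+2W1_A(s)},\qquad \mathcal K=\{v\in\mathbb R^A:\ \Psi(v)\le4\lambda k,\ |v|\le T\text{ outside }J\}.$$

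For $c>0$, the function $z^2/(|z|+c)$ is even and convex. So $\mathcal K$ is symmetric and convex. Since $Wf+W1_U\le|W\delta_U|+2W1_A$, Lemma 1 gives

$$\Psi(\delta_U)\le|U|\,\Delta(Ww,W\pi_U)\le4\lambda k .$$

Thus $\delta_U\in\mathcal K$ for every $U\in\mathcal U$.

Given $\theta\in\{\pm1\}^\Gamma$, choose $U,U'\in\mathcal U$ with $Z_U\cap\Gamma=\{\theta=1\}$ and $Z_{U'}\cap\Gamma=\{\theta=-1\}$. By step 3, the vectors $v_\theta=(\delta_U-\delta_{U'})/2$ satisfy the hypothesis of Lemma 3 with $\kappa=1/(4T)$. We obtain $v\in\mathcal K$ that vanishes on $J$ and has $\|v\|_2^2\ge\alpha k/(32T^2)$.

Now $|v|\le T$ everywhere, so $|Wv|\le T\,W1_A$. By (4),

$$4\lambda k\ \ge\ \Psi(v)\ \ge\ \frac{v^{\mathsf T}G_Av}{T+2}\ \ge\ \frac{\sigma\alpha k}{64\,T^3}.$$

This contradicts $4\lambda=\sigma\alpha/(75\,T^3)$. ∎

### C. Equivalence of Optimal Values

**Theorem 2.** *For every finite channel and $\varepsilon\in(0,1)$,*

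$$F(h)\ \ge\ c_\varepsilon\sup_{t\ge h}\,(t-h)\,b(t+\varepsilon)\qquad(h\ge0), \tag{6}$$

$$F(h)\ \le\ \frac{128}{\varepsilon^2}\int_h^\infty b(t-\varepsilon)\,dt\qquad(h\ge\varepsilon). \tag{7}$$

*Proof.* Let $t\ge h$ with $b(t+\varepsilon)>0$, and let $A$ attain $b(t+\varepsilon)$. Theorem 1 gives a set $B$ with $\log|B|\ge t$. Under the prior $\pi_B$, the constraint $H(X|Y)\le h$ forces $I(X;Y)\ge t-h$. Rigidity then gives (6). The bound (7) follows from Theorem 3 below. ∎

## IV. The Splitting Alternating Expectation Minimization Algorithm

AEM keeps its set of outputs fixed. We add a step that creates new outputs along the lowest eigenvector of an E-step matrix. The guarantee comes from this step, and AEM iterations may be interleaved freely without harming it.

### A. Algorithm Derivation and Implementation

Fix $\varepsilon\in(0,1)$, and put $L=64/\varepsilon^2$ and $\tau=1/(LM^2)$.

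*1) Choosing the letters.* Every posterior has a flat set that accounts for nearly all of its entropy.

**Lemma 4.** *For a distribution $w$, let $A$ be a largest $L$-flat set among the letters with $w(x)\ge\tau$. Then $\log|A|\ge H(w)-7\varepsilon/8$.*

*Proof.* Let $n=|A|$. Sort the letters with $w(x)\ge\tau$ by decreasing weight. Cut them into consecutive blocks of $n$ letters, the last possibly shorter, with masses $m_0,m_1,\dots$. No $n+1$ of these letters are $L$-flat. Each weight is thus less than $1/L$ times the weight $n$ places earlier, and $m_i\le L^{-i}$. The remaining letters form one more block, of mass $m_*\le1/(LM)$.

We use $m\log(1/m)\le1-m$ for $m_0$, and $m\log(1/m)\le\sqrt m$ for the other blocks. The block index then has entropy at most

$$2\Big(\sum_{i\ge1}\sqrt{m_i}+\sqrt{m_*}\Big)\le\frac6{\sqrt L}.$$

The conditional entropy given the block is at most $\log n+m_*\log M\le\log n+1/L$. Finally, $7/\sqrt L=7\varepsilon/8$. ∎

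*2) Splitting an output.* Let $A$ be $L$-flat for $w$, with $|A|\ge2$. Let $v$ be a zero-sum eigenvector of $G_A$ for $\sigma(A)$, scaled so that $|v|\le w$. We move mass $m$ from an output with posterior $w$ to two equally likely outputs with posteriors $w\pm v$. The prior is unchanged.

**Lemma 5.** *The split increases $I(S;Y)$ by at most $2L\sigma(A)$ times the increase in $I(X;Y)$. If $\max_A|v|/w=1$, the latter increase is at least $\frac m2\min_Aw$.*

*Proof.* Let $a=\min_Aw$. The increase in $I(X;Y)$ is

$$m\sum_xw\,\varphi(v/w)\ge\frac m2\sum_x\frac{v^2}w\ge\frac{m\|v\|_2^2}{2La}.$$

The middle expression also gives the second claim. Since $Ww\ge aW1_A$, the increase in $I(S;Y)$ is

$$m\sum_sWw\,\varphi\Big(\frac{Wv}{Ww}\Big)\le m\sum_s\frac{(Wv)^2}{Ww}\le\frac{m\,\sigma(A)\|v\|_2^2}a. \qquad∎$$

*3) Pruning.* With the posteriors fixed, the leakage is linear in $r\ge0$. We minimize it subject to the $M+1$ linear equations that preserve the prior and the equivocation. A basic optimal solution uses at most $M+1$ outputs.

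The procedure is summarized below.

> **Algorithm 1: Splitting AEM**
>
> **Input:** $W$, $p$, $\varepsilon$, and a level $h\ge\varepsilon$.
>
> Start with one output, whose posterior is $p$. **While** $H(X|Y)>h$:
> 1. Among the outputs with $r_y\ge\tau$, select one, $(r,w)$, of largest entropy $H(w)$.
> 2. Choose $A$ as in Lemma 4, and $v$ as above with $\max_A|v|/w=1$.
> 3. Split the largest mass $m\le r$ that keeps $H(X|Y)\ge h$.
> 4. Prune to at most $M+1$ outputs.
> 5. Optionally, run AEM iterations at the current level.
>
> **Return** the mechanism.

### B. Performance Analysis

**Theorem 3.** *For every finite channel, every prior $p$ and $h\ge\varepsilon$, Algorithm 1 stops after $O(\varepsilon^{-4}M^4\log M)$ rounds. Apart from the optional step, each round needs a sort, one symmetric eigenvector computation and one linear program. The result has at most $M+1$ outputs and satisfies $H(X|Y)\le h$ and*

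$$I(S;Y)\le\frac{128}{\varepsilon^2}\int_h^\infty b(t-\varepsilon)\,dt. \tag{8}$$

*If $h\ge3\varepsilon$, it also satisfies*

$$I(S;Y)\le\frac{128}{\varepsilon^2c_\varepsilon}\,\log\Big(1+\frac{\log M}\varepsilon\Big)\,F(h-3\varepsilon). \tag{9}$$

*Proof.* Suppose that a round starts at equivocation $g>h$. Outputs with $r_y<\tau$ contribute at most $(M+1)\tau\log M\le1/L\le\varepsilon/8$ to $g$. The selected output therefore has $H(w)\ge g-\varepsilon/8$. By Lemma 4, $\log|A|\ge g-\varepsilon>0$. Hence $|A|\ge2$ and $\sigma(A)\le b(g-\varepsilon)$.

Let the split lower the equivocation to $g'\ge h$. By Lemma 5 and the monotonicity of $b$, it raises the leakage by at most

$$2L\,b(g-\varepsilon)(g-g')\le2L\int_{g'}^gb(t-\varepsilon)\,dt .$$

Steps 4 and 5 increase neither leakage nor equivocation, so the intervals $(g',g)$ of different rounds are disjoint. The initial leakage is zero, and summing proves (8).

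Every round except possibly the last has $m=r\ge\tau$, and lowers the equivocation by at least $\tau^2/2$. There are thus at most $1+2\tau^{-2}\log M$ rounds.

Finally, (6) at level $h-3\varepsilon$ gives

$$b(t-\varepsilon)\le\frac{F(h-3\varepsilon)}{c_\varepsilon\,(t-h+\varepsilon)}\qquad(t\ge h).$$

Also $b(t-\varepsilon)=0$ for $t>\log M+\varepsilon$. Substituting in (8) gives (9). ∎

By (9), the algorithm run at level $h+3\varepsilon$ is within a factor $O_\varepsilon(\log\log M)$ of the worst-case leakage of an exact global solver run at level $h$.

In Lagrangian form, the doubly logarithmic factor disappears. Call a mechanism *split-stable at price $\lambda$* if no sufficiently small split $w_y\pm v$ decreases $I(S;Y)-\lambda I(X;Y)$. This is a purely local condition.

**Corollary 1.** *Suppose that, for some prior, a mechanism is split-stable at price $\lambda>0$ and has equivocation $g$. Then there is a prior for which every global minimizer at price $c_\varepsilon\varepsilon^2\lambda/256$ has equivocation at least $g-2\varepsilon$.*

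*Proof.* We may assume $g>2\varepsilon$. Apply Lemma 4 to a posterior with $H(w)\ge g$, obtaining a set $A$ with $\log|A|\ge g-\varepsilon$. Stability and Lemma 5 give $\sigma(A)\ge\lambda/(2L)$. By Theorem 1, some $\pi_B$ with $\log|B|\ge g-2\varepsilon$ is $c_\varepsilon\lambda/(2L)$-rigid. At half that price, every minimizer for $\pi_B$ has $I(X;Y)=0$. ∎

## V. Analytical Results

We give two exact calculations in place of numerical experiments.

### A. The Gap Between the Two Bounds

The right sides of (6) and (7) can differ by a factor of order $\log\log M$, and either one can be the true order. Fix $\varepsilon$ and $h\ge\varepsilon$, and let $n\to\infty$. In both examples, $\log n$ has the order of $\log\log M$.

*1) The upper bound is attained.* Let $X\in\{0,1\}^n$ and $S=(N,X_1,\dots,X_N)$, where $N\in\{1,\dots,n\}$ is independent of $X$ and $\Pr(N\ge i)=1/i$. A set of more than $2^{i-1}$ letters contains two with the same first $i-1$ bits. Testing (4) on the difference of their indicators gives $\sigma(A)\le1/i$. So $b(t)\le1/\lceil t/\log2\rceil$ for $t>0$, the bound (6) is $O(1)$, and the bound (7) is $O(\log n)$. Under the uniform prior,

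$$I(S;Y)\ge\mathbb E[N]\log2-h=\Omega(\log n).$$

*2) The lower bound is attained.* Let $\mathcal X$ consist of blocks of sizes $2^i$, $1\le i\le n$. A letter of block $i$ is revealed with probability $1/i$, and is otherwise replaced by a common erasure symbol. Block $i$ has $\sigma\ge1/i$, so (6) is $\Omega(1)$ and (7) is $\Omega(\log n)$. Assign weight $1/2$ to the erasure and $2^{-2i-1}$ to each letter of block $i$. These weights sum to at most one, and their cross-entropy with each $W(\cdot|x)$ is $3\log2$. Hence $F(h)\le\max_pH(S)\le3\log2$.

### B. Records with Many Attributes

Let $F_n$ be the worst-case funnel of the memoryless channel $W^{\otimes n}$. The prior may correlate the $n$ attributes arbitrarily. Write $d(\cdot\|\cdot)$ for binary relative entropy.

**Theorem 4.** *For every finite channel and $0<\eta<\log\operatorname{rank}W$, the limit*

$$E(\eta)=\lim_{n\to\infty}-\tfrac1n\log F_n(n\eta)$$

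*exists, and is finite and convex in $\eta$. Suppose that $W$ is the binary erasure channel that reveals its input with probability $\gamma\in(0,1)$. Put*

$$\eta_1=\gamma\log2,\qquad\eta_2=\tfrac{2\gamma}{1+\gamma}\log2,\qquad\eta_3=H_{\rm b}\big(\tfrac\gamma{1+\gamma}\big),$$

*and define $\omega\in(0,\frac12)$ by $H_{\rm b}(\omega)=\eta$. Then*

$$E(\eta)=\begin{cases}0,&0<\eta\le\eta_1,\\ d\big(\eta/\log2\,\big\|\,\gamma\big),&\eta_1\le\eta\le\eta_2,\\ \eta-\log(1+\gamma),&\eta_2\le\eta\le\eta_3,\\ \omega\log(1/\gamma),&\eta_3\le\eta<\log2.\end{cases}$$

The proof is in Appendix A. The formula is Gallager's lower bound [18] on the reliability function of an erasure channel with erasure probability $\gamma$, at rate $\log2-\eta$. For the worst-case funnel it is exact throughout, including the expurgated range $\eta>\eta_3$. The related exact exponents for soft covering in [19], [20] concern random codebooks, whereas Theorem 4 covers all mechanisms.

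## VI. Conclusion

Under the least favorable prior, the PF of every finite channel is governed by the smallest eigenvalues of its E-step matrices, up to an arbitrarily small loss of utility and a doubly logarithmic factor. AEM with eigenvector splitting attains the resulting upper bound for every prior. Two questions remain open. The first is whether Theorem 1 extends to non-uniform priors, with the discarded letters measured by their probability. The second is whether the spectral profile can be approximated in polynomial time.

## Appendix A: Proof of Theorem 4

*1) Existence of the exponent.* Let $b_n$ be the profile of $W^{\otimes n}$. Since $G_{A\times A'}=G_A\otimes G_{A'}$,

$$b_{n+m}(t+t')\ge b_n(t)\,b_m(t').$$

Also $b_1(\eta)>0$. By Fekete's lemma, $e(\eta)=\lim-\frac1n\log b_n(n\eta)$ exists and is finite. It is monotone and midpoint convex, so it is convex and continuous on the open interval in question. Theorem 2 with $\varepsilon=\frac12$ gives, for large $n$,

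$$c_{1/2}\,b_n(n\eta+2)\le F_n(n\eta)\le512\,(n\log M+1)\,b_n(n\eta-1).$$

Hence $E=e$.

*2) Lower bounds on $E$ for the erasure channel.* Let $\Lambda$ be the random set of revealed positions, and let $k=|A|\ge e^{n\eta}$. Then $G_A=\mathbb E[P_\Lambda]$, where $P_\Lambda$ is the orthogonal projection of $\mathbb R^A$ onto the functions of $x_\Lambda$. For $0\le z\le1$,

$$\sigma(A)\le\frac{\operatorname{tr}G_A}k\le\mathbb E\min\{1,2^{|\Lambda|}/k\}\le e^{-nz\eta}(1-\gamma+\gamma2^z)^n .$$

Optimizing $z$ gives the first three branches as lower bounds on $E$.

For $\eta\ge\eta_3$, let $\ell$ be the largest integer with $\sum_{i\le\ell}\binom ni\le e^{n\eta}/2$, so that $\ell/n\to\omega$. Let $\Pi$ project $\mathbb R^A$ onto the orthogonal complement of the parity functions of at most $\ell$ bits. Its rank is at least $k/2$. The range of $P_\Lambda$ is spanned by the parities of subsets of $\Lambda$. So $\operatorname{tr}(\Pi P_\Lambda\Pi)\le\operatorname{rank}(\Pi P_\Lambda)$ is at most the number of subsets of $\Lambda$ with more than $\ell$ elements. Averaging over $\Lambda$ gives

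$$\sigma(A)\le\frac2k\sum_{i>\ell}\binom ni\gamma^i\le\gamma^{\omega n}e^{o(n)}.$$

The last step uses that $H_{\rm b}(x)+x\log\gamma$ decreases for $x\ge\gamma/(1+\gamma)$.

*3) Upper bounds on $E$.* Let $m=\lceil n\eta/\log2\rceil+3$, and draw $g_1,\dots,g_n$ independently and uniformly from $\mathbb F_2^m$. Encode $z\in\mathbb F_2^m$ as $x(z)=(z\cdot g_i)_{i\le n}$. Let $G$ be the E-step matrix, on all of $\mathbb F_2^m$, of the resulting channel from $z$ to $S$. The character indexed by $y$ is an eigenvector of $G$, with eigenvalue

$$\Pr\nolimits_\Lambda\big(y\in\operatorname{span}\{g_i:i\in\Lambda\}\big).$$

For each $y$, with probability at least $\frac12$ over the $g_i$, this eigenvalue is at least $\xi_n$, for either of the following choices.

- Take $\xi_n=\frac12\Pr(|\Lambda|\ge m+2)$. Any $m+2$ of the $g_i$ fail to span with probability at most $\frac14$, by a union bound over hyperplanes. Markov's inequality gives the claim.
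- Take $\xi_n=\gamma^j$, where $j$ is the least integer with $\binom nj\ge2^m$, so that $j/n\to\omega$. The sums over $j$-element subsets of the $g_i$ are uniform and pairwise independent. By the second moment method, one of them equals $y$ with probability at least $\frac12$.

For either choice, some realization therefore has $G\succeq\xi_nP$, where $P$ is an orthogonal projection of rank at least $2^{m-1}$.

We now use a special case of [21, Theorem 2]. An orthogonal projection of rank $\varrho$ on $\mathbb R^N$ has a principal submatrix of size at least $\lfloor\varrho/4\rfloor$ whose least eigenvalue exceeds $\varrho/(4N)$. This gives a set $B\subseteq\mathbb F_2^m$ with $|B|\ge2^{m-3}\ge e^{n\eta}$, on which the principal submatrix of $G$ is at least $\xi_n/8$ times the identity.

Restricting the denominators in (4) to $B$ only increases the quadratic form. The E-step matrix on $B$ thus has least eigenvalue at least $\xi_n/8>0$. In particular, the words $x(z)$, $z\in B$, are distinct, and $b_n(n\eta)\ge\xi_n/8$.

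The first choice of $\xi_n$ matches the first two branches, and the second matches the fourth. The third branch is the chord joining the values at $\eta_2$ and $\eta_3$, so it is an upper bound by convexity. ∎
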